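\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\hR}{\widehat R}
\newcommand{\hZ}{\widehat{\bm Z}}
\newcommand{\Gf}{G^{\rightarrow}}
\newcommand{\Gb}{G^{\leftarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Smooth Parameter Priors for Sparse Nonparanormal DAGs\\[0.25em]
with Unknown Ordering:\\[0.25em]
Exact Sample-Size Exponents and Wishart Rigidity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent\textbf{Summary.}
When the ordering of the $p$ variables is known, many parameter priors allow a
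Bayesian posterior to recover a sparse directed acyclic graph (DAG) from about
$\log p$ observations. We determine what becomes of this freedom when the
ordering is unknown. We consider normal-score posteriors for nonparanormal DAGs
with a fixed in-degree bound $s\ge2$, bounded eigenvalues and restricted strong
faithfulness. The parameter prior is independent across nodes, ignores their
labels, and has fixed, smooth, positive densities. We ask for the worst-case
sample size needed to recover the Markov equivalence class when the prior on
graphs is chosen in the best possible way. Every such parameter prior has an
order $r\in\{0,1,\dots,\infty\}$. Once the eigenvalue and faithfulness bounds are
loose enough, the sample size is $p^{1/(r+1)}$ up to constants for finite $r$,
and $p^{o(1)}$ for $r=\infty$. Every order occurs. For $s\ge3$ the sample size is
sublinear if and only if the prior has Wishart form on the parameters compatible
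with unit variances, and the Wishart prior itself needs $O(\log p)$ observations.
The Normal--Gamma and Normal--Inverse-Gamma priors of Nazari and Arashi have
order zero for all fixed hyperparameters, so they need order $p$ observations
whatever prior is placed on graphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian analysis of a directed acyclic graph (DAG) needs two priors, one on
the graph and one on the regression coefficients and innovation variances. The
second is often regarded as a modelling choice whose effect fades as data
accumulate. In fixed dimension this is correct: under faithfulness, smooth
positive priors all select the true Markov equivalence class in the limit
\citep{haughton,chickering02}. In high dimension with a known ordering there is
also considerable freedom, as shown by the results of \citet{cao} for the
DAG-Wishart priors of \citet{bendavid}.

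\citet{na} use this freedom in the nonparanormal family of \citet{liu}. They
replace the observations by normal scores, give the coefficients a Gaussian
prior, and give the innovation variances a Gamma or Inverse-Gamma prior with
separate hyperparameters. Their purpose is to tune coefficient shrinkage and
variance regularization independently. Their consistency theorem assumes a known
ordering, and they suggest removing that assumption by sampling the ordering as
well. This raises a general question. \emph{Which parameter priors can learn a
high-dimensional DAG of unknown ordering, and how many observations does each of
them need?}

The data themselves are not the obstacle. Under suitable signal conditions,
high-dimensional consistency is known for the rank PC algorithm \citep{hd}, for
greedy equivalence search \citep{nandy}, and for an empirical Bayes posterior on
equivalence classes \citep{zc}. The last two results use scores that are
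\emph{score equivalent}, meaning that Markov equivalent DAGs receive the same
value. \citet{ccz} dispense with score equivalence by assuming equal error
variances, which changes the model. In the other direction, \citet{gh} show that
exact equivalence and parameter independence force a Wishart prior for three or
more variables; see also \citet{kmh} and \citet{pc}. There equivalence is an
axiom. To our knowledge, no earlier result quantifies the sample size lost by
giving it up.

The loss comes from a simple mechanism. The direction of a long pathway may be
determined by a single v-structure, which contributes $O(n)$ to the log
likelihood ratio of the two directions. A prior that is not score equivalent
adds a small bias at every node of the pathway. If the bias per node is $n^{-r}$,
it prevails unless $n\gtrsim p\,n^{-r}$.

Two difficulties separate this observation from a theorem. First, the biases
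might cancel along every pathway, or a suitable graph prior might offset them. We
show that every failure of score equivalence accumulates along one of two
explicit kinds of chain, in a way that no graph prior can offset. Second, normal
scores have a fixed sample variance, so the posterior probes the prior only near
correlation matrices. The characterization of \citet{gh} is then unavailable, and
we have to solve their functional equation with the diagonal constrained. The
same constraint is the source of our examples with intermediate exponents.

Under the assumptions of Sections~\ref{sec:model} and~\ref{sec:prior}, we
contribute the following. (i) For node-wise scores whose departure from
equivalence has size $\delta_n$, we show that the best graph prior succeeds when
$n\gtrsim\log p+p\delta_n$, and that in the worst case every graph prior fails
when $\log p\lesssim n\lesssim p\delta_n$ (Theorem~\ref{thm:price}). (ii) We
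deduce that the sample-size exponents of smooth priors are exactly
$1,\frac12,\frac13,\dots$ and $0$ (Theorem~\ref{thm:exponents}). (iii) When three
or more parents are allowed, we show that the exponent is below one precisely for
priors of Wishart form on the standardized parameters (Theorem~\ref{thm:rigid}).
(iv) We show that the priors of \citet{na} have exponent one
(Proposition~\ref{prop:gamma}). A logarithmic sample size for the Wishart prior
is what the earlier consistency results lead one to expect. The main contribution
is the converse and the resulting classification.

Section~\ref{sec:model} describes the model, Section~\ref{sec:prior} the priors,
and Section~\ref{sec:scores} the expansion of the node scores.
Section~\ref{sec:theory} states the theorems, Section~\ref{sec:app} applies them,
and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{The nonparanormal DAG model}
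\label{sec:model}

We observe $n$ independent copies of a vector $\bm X\in\R^p$. Unknown strictly
increasing transformations of its coordinates produce $\bm Z\sim N_p(\bm0,\Sigma)$,
where $\Sigma$ is a correlation matrix. Correlation matrices are always taken to
be positive definite. For such a matrix $R$, with principal submatrices $R_S$,
the regression of node $j$ on a set $S\not\ni j$ has coefficients and innovation
variance
\[
\bm\beta(j,S;R)=R_S^{-1}R_{Sj},\qquad D(j,S;R)=1-R_{jS}R_S^{-1}R_{Sj}.
\]

Fix an integer $s\ge2$, and let $\mathcal G_p$ be the set of DAGs on $p$ nodes
with in-degree at most $s$. A triple $i-l-j$ is \emph{unshielded} if $i$ and $j$
are adjacent to $l$ but not to each other. It is a \emph{v-structure}, with
\emph{collider} $l$, if $i\to l\leftarrow j$. An edge $i\to j$ is \emph{covered}
if $\pa(j)=\pa(i)\cup\{i\}$. Two DAGs are Markov equivalent if and only if they
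have the same adjacencies and v-structures \citep{vp}, and if and only if they
are linked by reversals of covered edges \citep{chickering95}. Such a reversal
exchanges two in-degrees, so the class $[G]$ of any $G\in\mathcal G_p$ lies in
$\mathcal G_p$.

Let $|S|\le s$ and $i,j\notin S$. Call $(i,j,S)$ \emph{active} in $G$ if $i$ and
$j$ are adjacent, or if there is an unshielded triple $i-l-j$ in which $l$ is
either a collider in $S$ or a non-collider outside $S$.

\begin{condition}[Model class]
\label{cond:model}
The pair $(G_0,\Sigma)$ belongs to $\mathcal M_p(\kappa,\rho)$, defined by three
requirements: \emph{(M1)} $G_0\in\mathcal G_p$ and $N_p(\bm0,\Sigma)$ is Markov
with respect to $G_0$; \emph{(M2)} the eigenvalues of $\Sigma$ lie in
$[\kappa^{-1},\kappa]$; \emph{(M3)} $|\mathrm{corr}(Z_i,Z_j\mid\bm Z_S)|\ge\rho$
whenever $(i,j,S)$ is active in $G_0$.
\end{condition}

Requirement (M3) is a form of the restricted strong faithfulness of
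\citet{uhler}, imposed only on conditioning sets of size at most $s$. The numbers
$s$, $\kappa>1$ and $\rho\in(0,1)$ do not depend on $n$ or $p$. Positive constants
$c$ and $C$ may depend on them and on the parameter prior or score, and may change
from line to line.

\subsection{The normal-score transform}

Let $q_{n1}\le\dots\le q_{nn}$ satisfy $\sum_iq_{ni}^2=n$, and suppose their
empirical distribution converges weakly to $N(0,1)$. Ordinary and Winsorized
normal scores both qualify after rescaling. In each column of the data, replace
the observation of rank $i$ by $q_{ni}$. Call the result $\hZ$, and put
$\hR=n^{-1}\hZ^\top\hZ$. This matrix has unit diagonal. We need only a crude
deviation bound, whose proof follows the coupling argument of \citet{zhao}.

\begin{lemma}[Deviation]
\label{lem:dev}
For every $\varepsilon>0$ there is $C$ such that, if $p\ge C$ and $n\ge C\log p$,
then $\|\hR-\Sigma\|_{\max}\le\varepsilon$ with probability at least $1-1/p$, for
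every $\Sigma$.
\end{lemma}

\section{Parameter and graph priors}
\label{sec:prior}

\begin{condition}[Smooth parameter prior]
\label{cond:prior}
Given the DAG, the parameters of different nodes are independent. A node with $k$
parents has a probability density $f_k(\bm\beta,D)$ on $\R^k\times(0,\infty)$.
For $0\le k\le s$, this density is positive, infinitely differentiable, symmetric
in the coordinates of $\bm\beta$, and free of $n$ and $p$.
\end{condition}

The basic example is the label-invariant Wishart prior of \citet{gh},
\begin{equation}
f_k(\bm\beta,D)\propto D^{-\alpha/2-k-1}
\exp\Big\{-\frac{u(1+\|\bm\beta\|^2)+v(1-\bm1^\top\bm\beta)^2}{2D}\Big\},
\label{eq:wishart}
\end{equation}
which has scale matrix $U=uI+v\bm1\bm1^\top$. By a \emph{Wishart prior} we mean
\eqref{eq:wishart} with $\alpha,u>0$ and $v\ge0$.

The node score of $j$ with parent set $S$, and the posterior, are
\begin{align}
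m_n(j,S)&=\iint N_n(\widehat{\bm z}_j;\hZ_S\bm\beta,DI_n)\,
f_{|S|}(\bm\beta,D)\,d\bm\beta\,dD,\label{eq:score}\\
\pi(G\mid\hZ)&\propto\pi(G)\prod_{j=1}^p m_n(j,\pa_G(j)).\label{eq:post}
\end{align}
The \emph{graph prior} $\pi$ may be any distribution on $\mathcal G_p$ that does
not depend on the data. It need not factorize, be invariant to labels, or have
full support. It may depend on $n,p,\kappa,\rho$ and the parameter prior.

The \emph{sample complexity} $N(p)=N(p;\kappa,\rho)$ of a parameter prior is the
least $N$ such that, for every $n\ge N$, some graph prior achieves
\[
\inf_{(G_0,\Sigma)\in\mathcal M_p(\kappa,\rho)}\E\,\pi([G_0]\mid\hZ)\ge\tfrac34 .
\]
Since the graph prior is optimized, a large value of $N(p)$ cannot be attributed
to a poor choice of edge penalty or of weights on equivalence classes.

\section{Node scores}
\label{sec:scores}

A \emph{local function} $g(j,S;R)$, defined for $|S|\le s$, is a continuous
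function of the correlation matrix $R_{S\cup\{j\}}$ that is unchanged when the
nodes are relabelled. We write $g(G;R)=\sum_jg(j,\pa_G(j);R)$, and omit $R$ when
it is clear. The function $g$ is \emph{score equivalent} if, for every $R$,
\begin{equation}
g(a,A)+g(b,A\cup\{a\})=g(b,A)+g(a,A\cup\{b\}),\qquad |A|\le s-1.
\label{eq:equiv}
\end{equation}
In that case $g(G)$ is constant on equivalence classes. Moreover, for
$T=\{t_1,\dots,t_k\}$ with $k\le s+1$, the sum
$F(T)=\sum_ig(t_i,\{t_1,\dots,t_{i-1}\})$ does not depend on the order of the
elements, so that
\begin{equation}
g(j,S)=F(S\cup\{j\})-F(S).
\label{eq:potential}
\end{equation}
Conversely, \eqref{eq:potential} implies \eqref{eq:equiv}. For example,
$\log D(j,S;R)$ is score equivalent, with $F(T)=\log\det R_T$.

\begin{proposition}[Expansion of the node score]
\label{prop:laplace}
Under Condition~\ref{cond:prior} there are constants $c_{n,k}$ and local functions
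$g_0,g_1,\dots$ such that, for every integer $i_0\ge0$,
\begin{equation}
\log m_n(j,S)=-\frac n2\log D(j,S;\hR)+c_{n,|S|}
+\sum_{i=0}^{i_0}n^{-i}g_i(j,S;\hR)+O(n^{-i_0-1}),
\label{eq:laplace}
\end{equation}
uniformly for $\hR_{S\cup\{j\}}$ in compact sets of correlation matrices. With
$k=|S|$, $\bm\beta=\bm\beta(j,S;R)$ and $D=D(j,S;R)$,
\begin{equation}
g_0(j,S;R)=\log f_k(\bm\beta,D)+\Big(\frac k2+1\Big)\log D-\frac12\log\det R_S .
\label{eq:g0}
\end{equation}
If the $f_k$ are only continuous, \eqref{eq:laplace} holds with $i_0=0$ and
remainder $o(1)$.
\end{proposition}

The \emph{order} of the prior is the least $r$ for which $g_r$ is not score
equivalent, with $r=\infty$ if there is none. It measures the size, $n^{-r}$, of
the log Bayes factor created by reversing a covered edge.

\section{Theoretical results}
\label{sec:theory}

\subsection{The price of departing from score equivalence}

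The first theorem applies to \eqref{eq:post} with any positive node scores of the
following form, whether or not they are marginal likelihoods.

\begin{condition}[Score expansion]
\label{cond:score}
There are constants $c_{n,k}$ and $\delta_n\ge0$, a local function $g$, and score
equivalent local functions $e_n$, such that
\[
\log m_n(j,S)=-\frac n2\log D(j,S;\hR)+c_{n,|S|}+e_n(j,S;\hR)
+\delta_n\{g(j,S;\hR)+o(1)\}.
\]
On every compact set of correlation matrices, $e_n$ is bounded uniformly in $n$,
and the $o(1)$ term tends to zero uniformly as $n\to\infty$.
\end{condition}

\begin{theorem}[Sample size under the best graph prior]
\label{thm:price}
Let $s\ge2$ and assume Condition~\ref{cond:score}.

\emph{(a)} For every $\kappa$ and $\rho$ there is $C$ with the following property.
If $p\ge C$ and
\[
n\ge C(\log p+p\,\delta_n),
\]
there is a graph prior under which, for every model in $\mathcal M_p(\kappa,\rho)$,
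we have $\pi([G_0]\mid\hZ)\ge1-1/p$ with probability at least $1-1/p$.

\emph{(b)} Suppose $g$ is not score equivalent. There are $\kappa_0,\rho_0,c,C$
with the following property. If $p\ge C$ and
\[
C\log p\le n\le c\,p\,\delta_n,
\]
then for every graph prior there is a model in $\mathcal M_p(\kappa_0,\rho_0)$
under which $\pi([G_0]\mid\hZ)\le\exp(-c\,p\,\delta_n)$ with probability at least
$1-1/p$.
\end{theorem}

In part (b) the true DAG is a long chain of small cliques, and the class that
outweighs it traverses the chain in the opposite direction.

\begin{remark}
Consider Zellner's prior $\bm\beta\mid D\sim N(\bm0,\xi_nD(\hZ_S^\top\hZ_S)^{-1})$
with the improper density $1/D$ and $\xi_n\to\infty$. Up to a factor depending on
$n$ and $|S|$, its score is $\{D(j,S;\hR)+1/\xi_n\}^{-n/2}$.
Condition~\ref{cond:score} holds with $\delta_n=n/\xi_n$ and $g=-1/(2D)$, which is
not score equivalent. For $n\ge C\log p$, Theorem~\ref{thm:price} therefore places
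the boundary between success and failure at $\xi_n\asymp p$.
\end{remark}

\subsection{The possible exponents}

\begin{theorem}[Classification of smooth priors]
\label{thm:exponents}
Let $s\ge2$, and let a prior satisfying Condition~\ref{cond:prior} have order $r$.

\emph{(a)} If $r<\infty$, there are $\kappa_0,\rho_0$ such that, for all
$\kappa\ge\kappa_0$ and $\rho\le\rho_0$,
\[
N(p)\asymp p^{1/(r+1)}\qquad(p\to\infty).
\]
The upper bound holds for all $\kappa$ and $\rho$.

\emph{(b)} If $r=\infty$, then $N(p)=p^{o(1)}$ for all $\kappa$ and $\rho$.
Wishart priors have $r=\infty$ and $N(p)=O(\log p)$.

\emph{(c)} Every order $r\in\{0,1,\dots,\infty\}$ is attained by a prior with
real-analytic densities.
\end{theorem}

Thus no smooth prior has an exponent strictly between $\frac12$ and $1$. To obtain
a given order $1\le r<\infty$, multiply the one-parent density of a Wishart prior
by
\begin{equation}
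1+\psi_r(D+\beta^2-1),\qquad\psi_r(x)=\frac{x^{2r}}{1+x^{2r}},
\label{eq:example}
\end{equation}
and renormalize. The least-squares fit of one score column on another always lies
on the curve $D+\beta^2=1$. The factor \eqref{eq:example} is therefore seen only
through posterior fluctuations around that curve.

\subsection{Wishart rigidity}

It remains to identify the priors with sublinear sample complexity. Define the
set of \emph{standardized parameters}
\[
\mathcal W_k=\{(\bm\beta,D):\ D>0,\ \ \bm\beta^\top R\bm\beta+D=1
\text{ for some $k\times k$ correlation matrix }R\}.
\]
These are exactly the node parameters that occur in nonparanormal models.

\begin{theorem}[Sublinear sample size forces the Wishart form]
\label{thm:rigid}
Let $s\ge3$ and assume Condition~\ref{cond:prior}. The following are equivalent.
\begin{enumerate}
\item[\emph{(i)}] $N(p)=o(p)$ for all $\kappa$ and $\rho$.
\item[\emph{(ii)}] $N(p)=O(\sqrt p)$ for all $\kappa$ and $\rho$.
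\item[\emph{(iii)}] The function $g_0$ in \eqref{eq:g0} is score equivalent.
\item[\emph{(iv)}] There are real numbers $\alpha,u,v$, common to all $k\le s$,
such that $f_k$ is proportional on $\mathcal W_k$ to the right side of
\eqref{eq:wishart}.
\end{enumerate}
\end{theorem}

The theorem obtains the Wishart form from a frequentist requirement, with no
equivalence axiom. The implication from (iii) to (iv) is a counterpart of the
Geiger--Heckerman theorem for correlation matrices.

\begin{remark}
The bound $s\ge3$ is sharp. Let $s=2$, and let $F$ be any smooth label-invariant
function of $3\times3$ correlation matrices, with compact support in the set where
$R^{-1}$ has no zero entry. When $\beta_1\beta_2\ne0$, the parameters
$(\bm\beta,D)$ of one node determine $R$ smoothly, through
$1=D+\beta_1^2+\beta_2^2+2\beta_1\beta_2R_{12}$. Hence $F$, extended by zero, is a
smooth function of $(\bm\beta,D)$. Multiplying the Wishart density $f_2$ by $e^F$
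and renormalizing preserves (iii). This gives an infinite-dimensional family of
solutions on $\mathcal W_2$.
\end{remark}

\section{Application: Gamma and Inverse-Gamma innovation priors}
\label{sec:app}

The priors of \citet{na} have the form
\begin{equation}
f_k(\bm\beta,D)=\varpi(D)\prod_{i=1}^kD^{-1/2}\chi(\beta_i/\sqrt D),
\label{eq:na}
\end{equation}
where $\chi$ is the $N(0,\tau^2)$ density and $\varpi$ is a Gamma or Inverse-Gamma
density.

\begin{proposition}[Decoupled priors need linearly many observations]
\label{prop:gamma}
Let $s\ge2$, and let $\varpi$ and $\chi$ in \eqref{eq:na} be any fixed positive
continuous densities. Then Theorem~\ref{thm:price}\emph{(b)} applies with
$\delta_n=1$, and $N(p)\asymp p$ for all sufficiently large $\kappa$ and small
$\rho$. The conclusion of Theorem~\ref{thm:price}\emph{(b)} remains true if the
Winsorized normal scores are not rescaled. For the Normal--Gamma and
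Normal--Inverse-Gamma priors it also remains true if the hyperparameters, shared
by all nodes, have a fixed hyperprior that is independent of the graph and
supported on a compact set of positive values.
\end{proposition}

One may try to repair these priors by letting $\varpi=\varpi_k$ and $\tau=\tau_k$
vary with the number of parents. For $k\ge2$ and $D\in(0,1)$, the section of
$\mathcal W_k$ at $D$ has nonempty interior. So for $s\ge3$ and smooth $\varpi_k$,
Theorem~\ref{thm:rigid} shows that a sublinear sample size requires
\[
\tau_k=\tau,\qquad
\varpi_k(D)\propto D^{-(\alpha+k)/2-1}e^{-1/(2\tau^2D)}\quad(0<D<1),
\qquad 2\le k\le s .
\]
This excludes every Gamma density. It also ties the scale of the variance prior to
the coefficient scale $\tau$, so the two can no longer be tuned separately.

\begin{remark}
The closed-form scores can be kept if one does not insist on a marginal
likelihood. Let $F_n(T)$ be the average, over all orderings of $T$, of
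$\sum_i\log m_n(t_i,\{t_1,\dots,t_{i-1}\})$, and use
$\exp\{F_n(S\cup\{j\})-F_n(S)\}$ as the node score. By
Proposition~\ref{prop:laplace} this score satisfies Condition~\ref{cond:score}
with $\delta_n=0$. With the graph prior of Theorem~\ref{thm:price}(a),
$O(\log p)$ observations then suffice.
\end{remark}

\section{Discussion}
\label{sec:disc}

With an unknown ordering, the parameter prior sets the exponent of the worst-case
sample size. For smooth priors that are independent across nodes and invariant to
labels, the exponent is determined by the first term of the Laplace expansion that
distinguishes Markov equivalent graphs. Once three parents are allowed, any
departure from the Wishart form on the standardized parameters makes the sample
size linear in $p$.

The results have several limits. They concern exact recovery in the worst case,
and say nothing about a typical graph drawn from the prior. The in-degree bound is
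fixed, and we have not tracked constants. The graph prior in
Theorem~\ref{thm:price}(a) uses $\kappa$ and $\rho$. For priors of infinite order
other than the Wishart we prove only $N(p)=p^{o(1)}$. Densities with zeros or
poles, priors that depend on node labels, and posteriors based on the rank
likelihood are not covered. It would be of interest to know which exponents occur
in those settings.

\appendix

\section{Node scores: proofs of Lemma~\ref{lem:dev} and Proposition~\ref{prop:laplace}}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $\bm z_j\sim N_n(\bm0,I_n)$ be the $j$th latent column. By the rearrangement
inequality, $\|\widehat{\bm z}_j-\bm z_j\|$ is the distance from $\bm z_j$ to the
set of permutations of $(q_{n1},\dots,q_{nn})$. It is therefore $1$-Lipschitz in
$\bm z_j$. It also equals $\sqrt n$ times the quadratic Wasserstein distance
between the empirical laws of the two columns. Both laws converge to $N(0,1)$
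together with their second moments, so its mean is $o(\sqrt n)$. Gaussian
concentration gives $\|\widehat{\bm z}_j-\bm z_j\|\le\eta\sqrt n$ outside an event
of probability $e^{-\eta^2n/8}$, for fixed $\eta>0$ and large $n$.

Bernstein's inequality gives $|n^{-1}\bm z_i^\top\bm z_j-\Sigma_{ij}|\le\eta$
outside an event of probability $2e^{-cn}$. Take a union bound over $i,j$, apply
the Cauchy--Schwarz inequality, and choose $\eta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Write $(\widehat{\bm\beta},\widehat D)$ for the regression parameters at $\hR$.
The likelihood in \eqref{eq:score} equals $(2\pi e\widehat D)^{-n/2}e^{-nQ}$, where
\[
Q(\bm\beta,D)=\frac12\Big(\log\frac D{\widehat D}+\frac{\widehat D}D-1\Big)
+\frac{(\bm\beta-\widehat{\bm\beta})^\top\hR_S(\bm\beta-\widehat{\bm\beta})}{2D}.
\]
The function $Q$ is nonnegative and vanishes only at
$(\widehat{\bm\beta},\widehat D)$. Its Hessian there is block diagonal, with blocks
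$\hR_S/\widehat D$ and $1/(2\widehat D^2)$. Outside a small ball around that
point, $Q$ is bounded away from zero, uniformly for $\hR$ in a compact set. Since
$f_k$ integrates to one, this region contributes $O(e^{-cn})$ to
$\iint e^{-nQ}f_k$.

Inside the ball, apply Laplace's method \citep[Chapter~IX]{wong}: rescale by
$\sqrt n$ and expand $Q$ and $f_k$ by Taylor's formula. Odd powers of $n^{-1/2}$
multiply odd polynomials and integrate to zero. The result is
\[
\iint e^{-nQ}f_k=\Big(\frac{2\pi}n\Big)^{(k+1)/2}
\frac{\sqrt2\,\widehat D^{k/2+1}f_k(\widehat{\bm\beta},\widehat D)}
{(\det\hR_S)^{1/2}}
\Big\{1+\sum_{i=1}^{i_0}n^{-i}a_i(\hR)+O(n^{-i_0-1})\Big\}.
\]
The coefficients $a_i$ are continuous and label-invariant. The remainder is
uniform because the derivatives involved are bounded and the Hessian is uniformly
positive definite. Taking logarithms gives \eqref{eq:laplace} and \eqref{eq:g0}.
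For continuous $f_k$, uniform continuity on the ball gives the leading term with
relative error $o(1)$.
\end{proof}

\section{The upper bound: proof of Theorem~\ref{thm:price}(a)}

For a DAG $H$, let $\mathcal C(H)$ be the family of sets $T$ with $|T|\ge2$ that
have a \emph{head}, that is, a node $j\in T$ with
$T\setminus\{j\}\subseteq\pa_H(j)$. The head is unique by acyclicity. This family
is the characteristic imset of \citet{hls}, who show that
$\mathcal C(H)=\mathcal C(G)$ if and only if $H$ and $G$ are Markov equivalent. Put
\[
d(H)=|\mathcal C(H)\,\triangle\,\mathcal C(G_0)|.
\]
We bound both signal and noise in proportion to $d(H)$. A related normalization of
the score gap, by a count of discrepant nodes, appears in \citet{lb}.

\begin{proof}
By (M2), $\sum_i\Sigma_{ij}^2=(\Sigma^2)_{jj}\le\kappa$. By (M3) with
$S=\emptyset$, the degrees of $G_0$ are therefore at most $\Delta=\kappa/\rho^2$.
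Fix $H\in\mathcal G_p$. Let $n_+$ be its number of spurious adjacencies and $n_-$
its number of missing ones. Let $n_v$ count the triples that are unshielded in both
$H$ and $G_0$ and are v-structures in exactly one. Call all of these
\emph{defects}.

\emph{Step 1: defects control $d(H)$.} Whether $T\in\mathcal C(H)$ depends only on
the subgraph induced on $T$. If $T$ contains no defect, the subgraphs induced by
$H$ and $G_0$ are Markov equivalent. So every $T$ counted by $d(H)$ contains a
defect. At most $2^sn_+$ sets in $\mathcal C(H)$ include a spurious edge into their
head. Every other set counted by $d(H)$ consists of a node and some of its
neighbours in $G_0$. A given node lies in at most $(\Delta+1)2^\Delta$ such sets.
Hence
\begin{equation}
d(H)\le C(n_++n_-+n_v).
\label{eq:defects}
\end{equation}

\emph{Step 2: population separation.} Order the nodes topologically for $H$, and
let $P_j$ be the set of predecessors of $j$. By (M1),
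$\sum_j\log D(j,\pa_{G_0}(j);\Sigma)=\log\det\Sigma=\sum_j\log D(j,P_j;\Sigma)$.
Thus
\[
K(H):=\frac12\sum_j\log\frac{D(j,\pa_H(j);\Sigma)}{D(j,\pa_{G_0}(j);\Sigma)}
=\frac12\sum_j\log\frac{D(j,\pa_H(j);\Sigma)}{D(j,P_j;\Sigma)},
\]
and every term of the last sum is nonnegative.

Take a missing adjacency or a defective triple, with endpoints $i$ and $j$, where
$i\in P_j$. We claim that $(i,j,\pa_H(j))$ is active in $G_0$. This is clear for a
missing adjacency. For a triple $i-l-j$, if $l$ is a collider in $H$ then
$l\notin\pa_H(j)$. If it is not, then $l\in\pa_H(j)$, because $j\to l\to i$ would
violate the order. This proves the claim.

By (M3) the $j$th term of the last sum is then at least
$-\frac12\log(1-\rho^2)\ge\rho^2/2$. Each $j$ is an endpoint of at most $\Delta^2$
such defects. With $\gamma=\rho^2/(4\Delta^2)$ we get $K(H)\ge2\gamma(n_-+n_v)$.
Writing $|H|$ for the number of edges and using \eqref{eq:defects},
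\begin{equation}
K(H)+\gamma(|H|-|G_0|)\ge\gamma(n_++n_-+n_v)\ge c_1d(H)
\label{eq:sep}
\end{equation}
for a constant $c_1>0$.

\emph{Step 3: cancellation of the noise.} Let $e$ be score equivalent, with set
function $F$ as in \eqref{eq:potential}. Put
$\mu(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T')$. M\"obius inversion gives
\[
e(H)=\sum_j\mu(\{j\})+\sum_{T\in\mathcal C(H)}\mu(T).
\]
Thus $e(H)-e(G_0)$ is a signed sum of $d(H)$ terms, each involving at most $s+1$
nodes.

Work on the event of Lemma~\ref{lem:dev}. For small $\varepsilon$, all principal
submatrices of $\hR$ and $\Sigma$ of order at most $s+1$ lie in a fixed compact
set, on which $\log\det$ is Lipschitz. Taking $e=\log D$ shows that the terms
$-\frac n2\log D$ contribute $-nK(H)+O(n\varepsilon\,d(H))$ to the log score ratio
of $H$ to $G_0$. Taking $e=e_n$ shows that $e_n$ contributes $O(d(H))$. The term
involving $\delta_n$ contributes $O(p\delta_n)$.

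\emph{Step 4: conclusion.} Choose
\[
\pi(H)\propto\frac1{\#[H]}\exp\Big\{-\gamma n|H|-\sum_jc_{n,|\pa_H(j)|}\Big\},
\]
where $\#[H]$ is the size of the class. The bounds of Step~3 hold for every member
of $[H]$ and of $[G_0]$. By \eqref{eq:sep}, for $\varepsilon$ small and $n$ large,
\[
\frac{\pi([H]\mid\hZ)}{\pi([G_0]\mid\hZ)}\le\exp\{-c_1n\,d(H)/2+Cp\delta_n\}.
\]
A class is determined by $\mathcal C(H)\triangle\mathcal C(G_0)$, so at most
$p^{(s+1)d}$ classes have $d(H)=d$. The sum of these odds over $d\ge1$ is at most
$1/p$ once $n$ exceeds a sufficiently large multiple of $\log p+p\delta_n$.
\end{proof}

\section{The lower bound: proof of Theorem~\ref{thm:price}(b)}
\label{app:lower}

\paragraph{Two kinds of chain.}
Fix $k\in\{2,\dots,s\}$. Put $m=k$ for a chain of \emph{type I} and $m=k-1$ for a
chain of \emph{type II}. Place nodes on a line and join two of them when their
distance is at most $m$. The line consists of $B$ consecutive blocks. Each block
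has $k+1$ padding nodes, then $m+1$ central nodes, then $k+1$ padding nodes. Write
the central nodes, in order, as $a,A,a'$, where $|A|=m-1$. In type II, delete the
edge $a-a'$ in every block, and add two nodes $b,b'$ joined to each other and to
all central nodes of that block. Let $\ell$ be the resulting number of nodes per
block.

Orient the edges from left to right, using the order $a,A,b,b',a'$ in type II, and
call this DAG $O$. In type II,
\[
\pa(b)=A\cup\{a\},\qquad\pa(b')=A\cup\{a,b\},\qquad\pa(a')=A\cup\{b,b'\}.
\]
All parent sets of $O$ are cliques of size at most $k$, so $O$ has no v-structure.
Reflection of the line extends to an automorphism $\sigma$ of the undirected graph.
Hence $O$ and its mirror image $\sigma O$ are Markov equivalent.

Obtain $\Gf$ from $O$ by making the first $k$ nodes sources and making all of them
parents of node $k+1$. Put $\Gb=\sigma\Gf$.

We determine the class of $\Gf$. A covered edge leads from the last parent of a
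node to that node, and raises the in-degree by one. In type I all in-degrees are
$0$ or $k\ge2$, so there is no covered edge and $[\Gf]=\{\Gf\}$. In type II the
in-degrees are $0$, $k-1$ and $k$, and no child of a source has in-degree one. The
nodes of in-degree $k$ are node $k+1$ and the nodes $b'$ and $a'$. It follows that
the only covered edges are the edges $b\to b'$. Reversing one of them merely
exchanges the labels $b$ and $b'$. So $[\Gf]$ consists of the $2^B$ DAGs obtained
by such exchanges.

A \emph{block law} assigns a correlation matrix to one clique of non-padding nodes,
in the same way in every block, and sets all other correlations to zero. The
resulting matrix $\Sigma^0$ is Markov with respect to $\Gf$.

\begin{lemma}[Every failure of equivalence accumulates]
\label{lem:chain}
If the local function $g$ is not score equivalent, there are a type, a value of
$k$, a block law and $\eta>0$ such that
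\begin{equation}
g(H;\Sigma^0)-g(G;\Sigma^0)=B\eta
\qquad\text{for all }B\ge1,\ G\in[\Gf],\ H\in[\Gb].
\label{eq:gain}
\end{equation}
\end{lemma}

\begin{proof}
Reflecting the block law changes the sign of $\eta$, so it suffices to find
$\eta\ne0$. The changes made at the start of the chain involve only independent
padding nodes, and contribute equally to $g(G)$ and $g(H)$. We may therefore
compute with $O$ and $\sigma O$, allowing exchanges of $b$ and $b'$. Suppose that
all chains of type I give $\eta=0$. Step~1 is an analogue of Kolmogorov's cycle
criterion for reversibility \citep{kelly}.

\emph{Step 1: consequences for chains of type I.} Fix $k\in\{2,\dots,s\}$. For a
list of $k+1$ standardized jointly Gaussian variables, put
\[
J(x_0,\dots,x_k)=g(x_k,\{x_0,\dots,x_{k-1}\})-g(x_0,\{x_1,\dots,x_k\}).
\]
This is symmetric in the middle entries and changes sign when the list is reversed.
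Let each occurrence of $*$ denote a new variable independent of all others, and let
$*^k$ denote $k$ of them. Then $J=0$ when both end entries are $*$.

A \emph{window} is a run of $k+1$ consecutive entries of a list. The difference
$g(O)-g(\sigma O)$ is the sum of $J$ over all windows of the chain. Our supposition
therefore says that $J$ sums to zero over the windows of $(*^k,x_1,\dots,x_i,*^k)$,
for every list with $i\le k+1$.

For $i\le k$, let $h_k(x_1,\dots,x_i)$ be the sum of $J$ over the $i$ windows of
$(*^k,x_1,\dots,x_i)$. Group the windows according to whether they end at some $x$,
start at some $x$, do both, or do neither. The vanishing sums become
\begin{align}
h_k(x_1,\dots,x_i)&=h_k(x_i,\dots,x_1),\qquad i\le k,\label{eq:loop1}\\
h_k(x_1,\dots,x_k)+J(x_1,\dots,x_{k+1})&=h_k(x_{k+1},\dots,x_2).\label{eq:loop2}
\end{align}
Also,
\[
h_k(x_1,\dots,x_i)=h_k(x_1,\dots,x_{i-1})+J(*^{k+1-i},x_1,\dots,x_i).
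\]
By induction on $i$, this is symmetric in its first $i-1$ arguments, and then by
\eqref{eq:loop1} it is symmetric in all of them. Now \eqref{eq:loop2} says that,
for $|T|=k+1$,
\[
F(T):=g(j,T\setminus\{j\})+h_k(T\setminus\{j\})
\]
does not depend on $j\in T$. The same holds for $k=0,1$ with $h_k=0$, since a
$2\times2$ correlation matrix is unchanged by exchanging its nodes. With
$F(\emptyset)=0$ we obtain
\begin{equation}
g(j,S)=F(S\cup\{j\})-F(S)+\zeta(S),\qquad\zeta(S)=F(S)-h_{|S|}(S).
\label{eq:zeta}
\end{equation}
Here $\zeta(S)$ is a label-invariant function of $R_S$. It is constant on sets of
size zero and on sets of size one.

\emph{Step 2: a chain of type II.} If $\zeta(S)$ depended only on $|S|$, then $g$
would be score equivalent. Let $k\in\{2,\dots,s\}$ be the least size on which
$\zeta$ is not constant. There are $k$ variables $(a,A,b)$ with
\[
\zeta(*,A,b)\ne\zeta(a,A,b).
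\]
Otherwise we could replace the variables by $*$ one at a time and conclude that
$\zeta$ is constant.

In the chain of type II, give $(a,A,b)$ this law, and let $b'$ be a conditionally
independent copy of $b$ given $(a,A)$. All other nodes, including $a'$, are
independent. This is a block law. The terms of \eqref{eq:zeta} involving $F$ cancel
between Markov equivalent DAGs. So do the terms $\zeta(S)$ with $|S|<k$, which
depend only on $|S|$. In each block, the parent sets of size $k$ are
\[
A\cup\{a,b\},\ \ A\cup\{b,b'\}\quad\text{in }O,\qquad\qquad
A\cup\{a',b\},\ \ A\cup\{b,b'\}\quad\text{in }\sigma O,
\]
up to exchange of $b$ and $b'$, which preserves the law. Hence \eqref{eq:gain}
holds with $\eta=\zeta(*,A,b)-\zeta(a,A,b)\ne0$.
\end{proof}

The matrix $\Sigma^0$ violates (M3). The next lemma repairs this with constants
that do not depend on the length of the chain.

\begin{lemma}[Uniformly faithful perturbation]
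\label{lem:faithful}
Given a block law and $\varepsilon>0$, there are $\kappa_0,\rho_0$ such that for
every $B$ some $\Sigma$ satisfies $(\Gf,\Sigma)\in\mathcal M_{B\ell}(\kappa_0,\rho_0)$
and $\|\Sigma-\Sigma^0\|_{\max}\le\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: an analytic family.} Consider the one-sided infinite version of $\Gf$
and the two-sided infinite version of $O$. On either graph let $E_{ji}=1$ if
$i\to j$, and $E_{ji}=0$ otherwise. After rescaling the variables, the block law is
given by structural equations with unit innovation variances and a periodic,
block-diagonal coefficient matrix $L_0$ supported on the edges. Put
\[
L=xL_0+tE,\qquad\Gamma(x,t)=(I-L)^{-1}(I-L)^{-\top}.
\]
The matrix $P=(I-xL_0)^{-1}$ is block diagonal and polynomial in $x$, and $E$ is
bounded on $\ell^2$. So there is $t_0>0$ such that
$(I-L)^{-1}=\sum_{i\ge0}(tPE)^iP$ converges geometrically in operator norm,
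uniformly for complex $|x|<2$ and $|t|<t_0$. The $i$th term vanishes between nodes
more than $i$ blocks apart.

For real $(x,t)$ in this range we conclude the following. The spectrum of $\Gamma$
is bounded away from $0$ and $\infty$. Its entries are analytic in $(x,t)$ and
decay geometrically away from the diagonal. Far from the start of the chain, the
one-sided entries converge to the two-sided ones. Finally, the correlation matrix
of $\Gamma(x,t)$ tends uniformly to that of the block law as $(x,t)\to(1,0)$.

\emph{Step 2: no active partial covariance vanishes identically.} At $x=0$,
\[
\Gamma=I+t(E+E^\top)+t^2\{E^2+EE^\top+(E^\top)^2\}+O(t^3).
\]
The partial covariance of $i$ and $j$ given $S$ is therefore $t+O(t^2)$ if they are
adjacent. Otherwise it is $t^2(\nu_1-\nu_2)+O(t^3)$, where $\nu_1$ counts their
common neighbours that are non-colliders and $\nu_2$ counts their common neighbours
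in $S$.

In our graphs the endpoints of any v-structure are both sources. So for a
nonadjacent pair, either all common neighbours are colliders or none is. For an
active triple, the first case gives $\nu_1=0<\nu_2$ and the second gives
$\nu_2<\nu_1$. Each active partial covariance is thus a nonzero analytic function
of $(x,t)$, and its zero set has measure zero. There are countably many active
triples in the two graphs. Fix $(x,t)$ outside all their zero sets, and so close to
$(1,0)$ that all correlations are within $\varepsilon$ of the block law.

\emph{Step 3: a uniform lower bound.} Suppose that the partial covariances of a
sequence of active triples $(i,j,S)$ in the one-sided graph tend to zero. The nodes
$i$ and $j$ stay a bounded distance apart. Along a subsequence, either they are
fixed, or they move to infinity and become fixed after translation by whole blocks.
Along a further subsequence, $S$ is the union of a fixed set $S'$ and a set whose
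distance from $i$ tends to infinity. By the decay and spectral bounds of Step~1,
the distant part has no effect in the limit. The limit is therefore the partial
covariance of $(i,j,S')$ in one of the two infinite graphs. This triple is active,
because activity depends only on the common neighbours of $i$ and $j$. This
contradicts Step~2.

Now let $\Sigma$ be the correlation matrix of the first $B$ blocks of the one-sided
process. These blocks form an ancestral set, so (M1) holds. Steps~1 and~3 give (M2)
and (M3) with constants free of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Take the chain of Lemma~\ref{lem:chain} with $B=\lfloor p/\ell\rfloor$, and leave
the remaining nodes isolated and independent. By uniform continuity, choose
$\varepsilon$ so that perturbing the correlations in $\Sigma^0$ by at most
$2\varepsilon$ has two properties. It keeps all principal submatrices of order at
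most $s+1$ in a compact set, and it changes every $g(j,S)$ by at most
$\eta/(16\ell)$. Let $\Sigma$ be given by Lemma~\ref{lem:faithful}.

Suppose first that $\pi([\Gb])\ge\pi([\Gf])$, and take $(\Gf,\Sigma)$ as the truth.
We may assume $\pi([\Gf])>0$. Work on the event of Lemma~\ref{lem:dev}, and compare
any $G\in[\Gf]$ with any $H\in[\Gb]$, term by term in Condition~\ref{cond:score}.

The function $-\frac n2\log D+e_n$ is score equivalent, so its total is the same
for $O$ and $\sigma O$, and is constant on each of the two classes. Passing to
$\Gf$ or $\Gb$ alters at most $k+1$ node terms, each of size $O(n)$. The constants
$c_{n,|S|}$ cancel, since $G$ and $H$ have the same multiset of in-degrees. For
large $n$ the $o(1)$ term is at most $\eta/(16\ell)$ at every node. Thus
\eqref{eq:gain} gives
\begin{equation}
\log\frac{\prod_jm_n(j,\pa_H(j))}{\prod_jm_n(j,\pa_G(j))}
\ge\tfrac12B\eta\,\delta_n-Cn .
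\label{eq:bf}
\end{equation}
This holds for every pair $(G,H)$. However the graph prior distributes its mass
within the two classes,
\[
\pi([\Gf]\mid\hZ)\le\frac{\pi([\Gf]\mid\hZ)}{\pi([\Gb]\mid\hZ)}
\le\exp\{Cn-\tfrac12B\eta\,\delta_n\}.
\]
The right side is at most $\exp(-cp\delta_n)$ when $n\le cp\delta_n$ and $c$ is
small enough.

If instead $\pi([\Gb])<\pi([\Gf])$, take the mirror image of $(\Gf,\Sigma)$ as the
truth. The same argument applies with the two classes exchanged.
\end{proof}

\section{The exponents: proof of Theorem~\ref{thm:exponents}}

\begin{proof}
\emph{Part (a).} By Proposition~\ref{prop:laplace}, Condition~\ref{cond:score}
holds with $e_n=\sum_{i<r}n^{-i}g_i$, $\delta_n=n^{-r}$ and $g=g_r$. For large $p$,
Theorem~\ref{thm:price}(a) applies to every $n\ge Cp^{1/(r+1)}$, and
Theorem~\ref{thm:price}(b) applies at $n=\lfloor cp^{1/(r+1)}\rfloor$. The class
$\mathcal M_p(\kappa,\rho)$ grows as $\kappa$ increases and $\rho$ decreases, so the
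lower bound holds for all $\kappa\ge\kappa_0$ and $\rho\le\rho_0$.

\emph{Part (b).} If $r=\infty$, the same argument gives $N(p)=O(p^{1/(i+1)})$ for
every $i$. For a Wishart prior, integration over $\bm\beta$ and then $D$ gives
$\log m_n(j,S)=F_n(S\cup\{j\})-F_n(S)$, up to a constant depending on $n$ and
$|S|$, where
\[
F_n(T)=-\tfrac12(n+\alpha+|T|-1)\log\det(\hR_T+U_T/n).
\]
The log score satisfies \eqref{eq:equiv} for every $n$. Hence so does every
coefficient $g_i$, and $r=\infty$. Moreover $F_n(T)+\frac n2\log\det\hR_T$ is
bounded on compact sets, uniformly in $n$. So Condition~\ref{cond:score} holds with
$\delta_n=0$, and $N(p)=O(\log p)$.

\emph{Part (c).} The Normal--Gamma prior has order zero, by the proof of
Proposition~\ref{prop:gamma} below. For $1\le r<\infty$, use the modification
\eqref{eq:example}. It changes only the one-parent score. Up to a constant, it
multiplies that score by $1+\E_W\psi_r(D+\beta^2-1)$, where $\E_W$ is the posterior
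expectation under the Wishart prior.

Let $x$ be the sample correlation of the two columns. The function $D+\beta^2-1$
vanishes at $(\widehat\beta,\widehat D)=(x,1-x^2)$ and has gradient $(2x,1)$ there.
By the Hessian computed in the proof of Proposition~\ref{prop:laplace}, the limiting
posterior variance of $\sqrt n(D+\beta^2-1)$ is
\[
4x^2(1-x^2)+2(1-x^2)^2=2(1-x^4).
\]
The same Laplace expansion, with the additional bounded factor $\psi_r$, gives
\[
\E_W\psi_r(D+\beta^2-1)=n^{-r}\big[(2r-1)!!\,\{2(1-x^4)\}^r+o(1)\big].
\]
So $g_0,\dots,g_{r-1}$ remain score equivalent, while $g_r$ acquires a nonconstant
term for $|S|=1$ only. This violates \eqref{eq:equiv} for $A=\{l\}$ and
$|R_{al}|\ne|R_{bl}|$. The order is exactly $r$.
\end{proof}

\section{Wishart rigidity: proof of Theorem~\ref{thm:rigid}}

\begin{proof}
By Theorem~\ref{thm:exponents}, each of (i), (ii) and (iii) is equivalent to
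$r\ge1$. We show that (iii) and (iv) are equivalent.

\emph{Step 1: a change of coordinates.} The local function
$-\frac{|S|}2\log D-\frac12\log\det R_S$ has the form \eqref{eq:potential}, with
$F(T)=-\frac12(|T|-1)\log\det R_T$. Subtracting it from \eqref{eq:g0} shows that
(iii) is equivalent to score equivalence of
\[
\phi_k=\log f_k(\bm\beta,D)+(k+1)\log D .
\]
Regard $\phi_k$ as a function of $w=(w_0;w_1,\dots,w_k)=D^{-1/2}(1;-\bm\beta)$, the
coefficient vector of the standardized residual. We call $w_1,\dots,w_k$ the
\emph{parent coordinates}. In these coordinates $\mathcal W_k$ is the union, over
$k\times k$ correlation matrices $R$, of the hyperboloids
\[
\mathcal H(R)=\{(w_0;\bm w):\ w_0>0,\ w_0^2=1+\bm w^\top R\bm w\}.
\]
Statement (iv) says that, on $\mathcal W_k$ and up to a constant depending on $k$,
\begin{equation}
\phi_k(w)=\alpha\log w_0+q(w),\qquad
q(w)=-\frac u2\sum_{i=0}^kw_i^2-\frac v2\Big(\sum_{i=0}^kw_i\Big)^2 .
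\label{eq:target}
\end{equation}
The function $\log w_0=-\frac12\log D$ is score equivalent. So is $q$, with
$F(T)=-\frac12\mathrm{tr}(U_TR_T^{-1})$, because $R_{S\cup\{j\}}^{-1}$ is the sum of
$ww^\top$ and $R_S^{-1}$ padded with zeros. Hence (iv) implies (iii).

Now assume (iii). We may subtract functions of the form \eqref{eq:target}, and
constants, without affecting score equivalence. We always normalize so that
$\phi_k(1;\bm0)=0$.

\emph{Step 2: the functional equation.} Let $|A|=k-1$. Take any $R_A$, any two
points $x=(x_0;\bm x)$ and $y=(y_0;\bm y)$ of $\mathcal H(R_A)$, and any $t\in\R$.
Let $\epsilon_a,\epsilon_b$ be standard jointly Gaussian variables, independent of
$\bm Z_A$, with correlation $-\tanh t$. Define $Z_a$ and $Z_b$ by
\[
x_0Z_a+\bm x^\top\bm Z_A=\epsilon_a,\qquad y_0Z_b+\bm y^\top\bm Z_A=\epsilon_b .
\]
Both have unit variance. The standardized residual of $Z_b$ given $(Z_a,\bm Z_A)$
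is $\epsilon_b\cosh t+\epsilon_a\sinh t$. So \eqref{eq:equiv} reads
\begin{multline}
\phi_{k-1}(x)+\phi_k(y_0\cosh t;\ x_0\sinh t,\ \bm y\cosh t+\bm x\sinh t)\\
=\phi_{k-1}(y)+\phi_k(x_0\cosh t;\ y_0\sinh t,\ \bm x\cosh t+\bm y\sinh t).
\label{eq:fe}
\end{multline}
Setting $t=0$ and $x=(1;\bm0)$ gives
\begin{equation}
\phi_k(y_0;0,\bm y)=\phi_{k-1}(y),\qquad y\in\mathcal W_{k-1}.
\label{eq:restrict}
\end{equation}

\emph{Step 3: the quadratic part.} Take $k=s$. Let $V(y)\in\R^s$ be the gradient of
$\phi_s$ in its parent coordinates at the point $(y_0;0,\bm y)$. Index its
components by $0,1,\dots,s-1$, with $0$ for the coordinate that has been set to
zero. Differentiating \eqref{eq:fe} at $t=0$ gives
\begin{equation}
V(y)^\top x=V(x)^\top y,\qquad x,y\in\mathcal H(R_A).
\label{eq:sym}
\end{equation}
The points $(1;\bm0)$ and $(\sqrt2;\bm e_i)$, $1\le i\le s-1$, form a basis of
$\R^s$, and they lie in $\mathcal H(R_A)$ for \emph{every} $R_A$. Letting $x$ run
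through this basis shows that $V(y)=My$ on all of $\mathcal W_{s-1}$, for one
constant matrix $M$. By \eqref{eq:sym}, $M$ is symmetric.

The function $\phi_s$ is symmetric in its parent coordinates, so $V_i(y)=V_0(y)$
whenever $i\ge1$ and $y_i=0$. On the basis this gives $M_{i0}=M_{00}$ and
$M_{il}=M_{0l}$ for distinct $i,l\ge1$. Hence $M_{00}$ and all off-diagonal entries
have a common value $-v$. By the same symmetry, the entries $M_{ii}$, $i\ge1$, have
a common value $-u-v$. This is exactly the matrix produced by $q$. Subtracting $q$,
we may assume that $V=0$ on $\mathcal W_{s-1}$.

\emph{Step 4: the logarithmic part.} Fix $y_0>1$. The section of $\mathcal W_{s-1}$
at $y_0$ is the union of the ellipsoids $\bm y^\top R_A\bm y=y_0^2-1$. Each is
connected, because $s-1\ge2$, and all of them contain $(y_0^2-1)^{1/2}\bm e_1$. Since
$V=0$, the function $\phi_s(y_0;0,\bm y)$ is constant on this union. By
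\eqref{eq:restrict} there is a continuous function $\lambda$ on $[1,\infty)$, with
$\lambda(1)=0$, such that $\phi_k(w)=\lambda(w_0)$ on $\mathcal W_k$ for all
$k\le s-1$.

Now use \eqref{eq:fe} with $k=2\le s-1$ and $x_0=1$. It gives
\[
\lambda(y_0\cosh t)=\lambda(y_0)+\lambda(\cosh t).
\]
Hence $\lambda=\alpha\log$ for some real $\alpha$. Subtracting $\alpha\log w_0$, we
may assume that $\phi_k=0$ on $\mathcal W_k$ for all $k<s$.

\emph{Step 5: the largest parent sets.} Let $R$ be a correlation matrix of order
$s+1\ge4$. Equation \eqref{eq:equiv} now says that the value of $\phi_s$ at the
regression of node $j$ on all the others does not depend on $j$. Call this value
$F(R)$, and write $F_{il}$ for its derivative with respect to the correlation
$R_{il}$.

For each $j$, the value $F(R)$ is a function of the column $\omega=R^{-1}\bm e_j$
alone. Let $\Xi$ be the symmetric matrix whose only nonzero entries on or above the
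diagonal are
\[
\Xi_{12}=\omega_3\omega_4,\qquad\Xi_{34}=\omega_1\omega_2,\qquad
\Xi_{13}=-\omega_2\omega_4,\qquad\Xi_{24}=-\omega_1\omega_3 .
\]
Then $\Xi\omega=0$. For small $t$, the matrix $R+t\Xi$ is thus a correlation matrix
whose inverse has the same $j$th column. Therefore
\begin{equation}
F_{12}\,\omega_3\omega_4+F_{34}\,\omega_1\omega_2
-F_{13}\,\omega_2\omega_4-F_{24}\,\omega_1\omega_3=0 .
\label{eq:four}
\end{equation}
Taking $j=1,2,3,4$ gives four linear equations in four unknowns. Their determinant
is a rational function of $R$.

This determinant is not identically zero. For $R_{il}=2^{-|i-l|}$ the inverse is
tridiagonal, with nonzero entries on its three diagonals. The equations for $j=1$
and $j=4$ then force $F_{34}=F_{12}=0$, and those for $j=2$ and $j=3$ force
$F_{24}=F_{13}=0$.

Hence $F_{12}=0$ on a dense set of matrices $R$, and everywhere by continuity. By
relabelling, all derivatives of $F$ vanish. The set of correlation matrices is
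convex, so $F(R)=F(I)=0$. Thus $\phi_s=0$ on $\mathcal W_s$. Restoring the
subtracted terms gives \eqref{eq:target}.
\end{proof}

\section{Decoupled priors: proof of Proposition~\ref{prop:gamma}}

\begin{proof}
By Proposition~\ref{prop:laplace}, Condition~\ref{cond:score} holds with $e_n=0$,
$\delta_n=1$ and $g=g_0$. Up to a constant depending on $|S|$,
\[
g_0(j,S;R)=\Big[\log\{D\varpi(D)\}
+\sum_{i\in S}\log\frac{\chi(\beta_i/\sqrt D)}{\chi(0)}\Big]-\frac12\log\det R_S .
\]
The bracket is unchanged when a parent with coefficient zero is added.

Use the chain of type II with $k=2$ from Appendix~\ref{app:lower}. Its blocks
contain a diamond $a,b,b',a'$. Let $b,b',a'$ have all pairwise correlations equal
to $\frac12$, and let all other nodes be independent. In either direction, the three
correlated nodes are regressed on zero, one and two of the others. By
exchangeability the brackets cancel between the two directions.

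The parent sets of size two are $\{a,b\}$ and $\{b,b'\}$ in the forward direction,
and $\{a',b\}$ and $\{b,b'\}$ in the backward direction, up to exchange of $b$ and
$b'$. Thus \eqref{eq:gain} holds with
\[
\eta=\tfrac12\log\tfrac43>0,
\]
whatever $\varpi$ and $\chi$ are. A score equivalent function would give $\eta=0$,
so $g_0$ is not score equivalent. Both parts of Theorem~\ref{thm:price} apply, and
$N(p)\asymp p$.

Without rescaling, the Gram matrix of the Winsorized scores is $v_n\hR$ for
constants $v_n\to1$. The proof of Proposition~\ref{prop:laplace} applies to this
matrix. The factor $v_n$ changes $c_{n,|S|}$ and changes $g_0$ by $o(1)$, so
Condition~\ref{cond:score} still holds.

Finally, the block law and $\eta$ do not depend on the hyperparameters. The
continuity of $g_0$ and the Laplace approximation are uniform over compact sets of
positive hyperparameters. So \eqref{eq:bf} holds simultaneously for all values in
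such a set, with one matrix $\Sigma$ and on one event. The inequality is preserved
when its numerator and denominator are integrated against the same hyperprior, and
the rest of the proof of Theorem~\ref{thm:price}(b) is unchanged.
\end{proof}

\end{document}
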